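\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square]{natbib}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\low}{low}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Sensing Theorems beyond Groups: Sharp Bounds for Unsupervised Learning with Non-Invertible and Partial Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
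Symmetry makes it possible to learn a signal model from the outputs of one incomplete linear operator. Tachella, Chen and Davies proved that $m>2k+c+1$ generic measurements identify a $k$-dimensional model invariant to a compact cyclic group of multiplicity $c$, and asked for an extension to semigroups. We show that $m>2k+c$ measurements suffice when the symmetry is an arbitrary linear map, or even a linear relation, and that this is exactly optimal, already for cyclic shifts. With $L$ operators the optimal condition is $m>k+(k+c)/L$. The result also removes the assumption that signals are bandlimited. With several transformations, new thresholds appear. For $d$ commuting maps the exact worst-case condition is $m>(d+1)k+c$ once $k$ is large compared with $c$. For semigroups dense in a $d$-dimensional Lie group, $2k+O_d(k^{1-1/d}c^{1/d}+c)$ measurements suffice, and the second term has the optimal order. For every semigroup considered, $c$ is the same number that appears in the elementary necessary condition $m\ge c$.
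\end{abstract}

\section{Introduction}
Many sensing devices record only a projection
\begin{equation}
y=Ax,\qquad A\in\R^{m\times n},\quad m<n,
\end{equation}
of a signal $x$. Inverting it requires the set $\X\subset\R^n$ of plausible signals. If no complete signals are available, $\X$ has to be inferred from the measurement set $A\X$, which does not change when signals are moved along the nullspace of $A$. Equivariant imaging~\citep{chen} resolves this ambiguity by assuming that known transformations map $\X$ into itself.

The main theorem of \citet{tcd} quantifies this idea. Let $\X$ have dimension $k$ and be invariant to a compact cyclic group, and let $c$ be the largest multiplicity of an irreducible representation in $\C^n$. Then almost every $A$ identifies $\X$ when
\begin{equation}\label{eq:old}
m>2k+c+1 .
\end{equation}

Many natural transformations are not group actions. Blurring and zero-padded shifts may destroy information. Sliding a window along a longer recording is not even a map, since an unknown sample enters the window. With scale invariance in mind, \citet{tcd} proposed the extension to semigroups as future work. In this paper we find the optimal form of \eqref{eq:old}, and determine how it changes when invertibility and compactness are dropped. Table~\ref{tab} lists the answers.

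\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Symmetry} & \textbf{Sufficient condition} & \textbf{Optimality}\\ \hline
Compact cyclic group (earlier work) & $m>2k+c+1$ & \\ \hline
Any linear map or relation & $m>2k+c$ & exact\\ \hline
The same, with $L$ operators & $m>k+(k+c)/L$ & exact\\ \hline
$d$ commuting maps, $k\ge 2d+2\,d!\,c$ & $m>(d+1)k+c$ & exact\\ \hline
Dense semigroup in a Lie group of dim.\ $d$ & $m>2k+C_d(k^{1-1/d}c^{1/d}+c)$ & up to $C_d$\\ \hline
\end{tabular}
\caption{Conditions for model identification. Optimality refers to the worst case over symmetries and signal sets with the given parameters.}
\label{tab}
\end{table}

\subsection{Summary of Contributions}
\begin{itemize}
\item For a single transformation:
\begin{itemize}
\item Theorem~\ref{thm:one} lowers \eqref{eq:old} to $m>2k+c$ and extends it to all linear maps and relations. It also covers $L$ operators, for which the coefficient of $k$ falls to $1+1/L$.
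\item Examples~\ref{ex:cyclic} and~\ref{ex:chains} show that not one measurement can be removed.
\item Corollary~\ref{cor:hilbert} treats bounded operators on infinite-dimensional Hilbert spaces.
\end{itemize}
\item For several transformations:
\begin{itemize}
\item Theorem~\ref{thm:comm} covers every finitely generated commutative semigroup. In the worst case each generator costs $k$ measurements, so the coefficient $2$ in \eqref{eq:old} does not survive.
\item Theorem~\ref{thm:lie} restores the coefficient $2$ for invertible maps, commuting or not, at the price of a lower-order term. Example~\ref{ex:poly} shows that this term is needed. The action need not be completely reducible, and $c$ can equal $1$ even when one irreducible occurs $n$ times as a composition factor.
\end{itemize}
\end{itemize}
None of the bounds involves $n$. They concern identifiability from noiseless measurement sets, and not sample complexity.

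\subsection{Related Work}
\paragraph{Learning from Incomplete Measurements}
Besides \eqref{eq:old}, \citet{tcd} prove that $L$ generic operators identify a model without symmetry if $m>k+n/L$, and give a reflection example showing that \eqref{eq:old} is nearly tight. See also the survey of \citet{survey}. Our proof of Theorem~\ref{thm:one} borrows their idea of stopping at the first linear dependence among the residuals. They also conjecture a bound for general compact groups, which is not the subject of this paper.

\paragraph{Scale Invariance}
\citet{scanvic} show that a dilation-invariant image model is determined, up to any fixed frequency, by low-pass measurements. \citet{sechaud} use invariance to amplitude to learn from clipped data. Both results are tailored to one group and one type of operator. We count the generic measurements required by general families of transformations.

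\paragraph{Observability}
For one map, $c$ is the least number of outputs that make a linear system observable. Ensemble observability~\citep{zeng} asks when output distributions determine a state distribution. Our question is an analogue for low-dimensional sets.

\paragraph{Algebraic and Analytic Tools}
For several transformations we use the staircase construction of \citet{moller}, the inequality of \citet{lech}, the interpolation lattices of \citet{chung}, and the regularized Brascamp--Lieb inequality of \citet{maldague}. Brascamp--Lieb inequalities were applied to box-counting dimensions by \citet{fraser}.

\section{Signal Recovery Preliminaries}
We write $\Dim S\le k$ if $S$ is a countable union of bounded sets of upper box-counting dimension at most $k$. Such a bound passes to subsets, to countable unions and to images under smooth maps defined on open sets. Bounds add under Cartesian products. Our only assumption on the model is
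\begin{enumerate}
\item[\textbf{A1}] $\Dim\X\le k$.
\end{enumerate}
It includes both the bounded and the conic models of \citet{tcd}. Under \textbf{A1}, almost every $A$ with $m>2k$ is one-to-one on $\X$ \citep{sauer}. \emph{Almost every} always refers to Lebesgue measure.

\section{Model Identifiability with Semigroup Symmetry}
Let $\Sg$ be a semigroup of real $n\times n$ matrices, always assumed to contain $I$. A set $\X$ is \emph{invariant} if $T\X\subseteq\X$ for all $T\in\Sg$. An operator $A$ \emph{identifies} it if no other invariant set, of any dimension, has the measurement set $A\X$.

The \emph{multiplicity} $c\ge1$ of a family of matrices is the least number of rows of a real matrix $B$ whose nullspace contains no nonzero invariant subspace. For a single map it is the largest dimension of a complex eigenspace, by the rational canonical form. It therefore agrees with the $c$ of \eqref{eq:old} for cyclic groups. The necessary condition of \citet{chen} carries over.

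\begin{proposition}\label{prop:nec}
If $A$ identifies a nonempty bounded invariant set $\X$, then $m\ge c$.
\end{proposition}
\begin{proof}
If $m<c$, then $\ker A$ contains an invariant subspace $U\ne0$. The set $\X+U\neq\X$ is invariant and has the same measurements.
\end{proof}

Our sufficient conditions give more than identification. Call $A$ \emph{rigid} for a set $\X$, invariant or not, if for all $v\in\R^n$ and all choices of $x_T\in\X\cup T\X$,
\begin{equation}\label{eq:rigid}
ATv=Ax_T\ \text{ for all }T\in\Sg\quad\Longrightarrow\quad v=x_I .
\end{equation}
Rigidity yields both conclusions of the theorem of \citet{tcd}. First, the sets $AT\X$ determine $\X=\{v: ATv\in AT\X\text{ for all }T\in\Sg\}$. Second, suppose that $\X$ and $\X'$ are invariant and $A\X'=A\X$. Then \eqref{eq:rigid} gives $\X'\subseteq\X$. Taking $v\in\X$ and $x_T=Tv$ for $T\ne I$ shows that $A$ is one-to-one on $\X$, so $\X'=\X$.

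\section{Learning with a Single Transformation}
The following example motivates going beyond maps.

\begin{example}[Sliding window]\label{ex:window}
Let $\X$ consist of the length-$n$ windows of a family of infinite recordings. Every $x\in\X$ has a successor $x'\in\X$ with $x'(i)=x(i+1)$ for $i<n$, but $x$ need not determine $x'(n)$.
\end{example}

Let $E,F$ be real matrices of the same size with $n$ columns. A \emph{trajectory} is a sequence $v_0,v_1,\dots\in\R^n$ with
\begin{equation}
Ev_{t+1}=Fv_t\qquad(t\ge0).
\end{equation}
A set is \emph{invariant} to this relation if each of its points starts a trajectory that stays in the set. For $\lambda\in\C$ let $\nu(\lambda)=\dim_\C\ker(F-\lambda E)$, and define
\begin{equation}\label{eq:c}
c=\max\Big\{\max_\lambda\nu(\lambda),\ 1+\min_\lambda\nu(\lambda)\Big\}.
\end{equation}
For $E=I$ and $F=T$ this is the multiplicity of $T$. In Example~\ref{ex:window} we have $\nu\equiv1$ and $c=2$.

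\subsection{Bounds for Maps and Relations}
\begin{theorem}\label{thm:one}
Let $\X$ satisfy \textup{\textbf{A1}}, let $c$ be given by \eqref{eq:c}, and let
\[
m>k+\frac{k+c}{L}.
\]
Then almost every $A_1,\dots,A_L\in\R^{m\times n}$ have the following property. If a trajectory $(v_t)$ and points $x^l_t\in\X$ satisfy $A_lv_t=A_lx_t^l$ for all $t$ and $l$, then $v_0=x_0^l$ for some $l$. In particular:
\begin{enumerate}
\item[(a)] If $\X$ is invariant, it is the only invariant set with measurement sets $A_1\X,\dots,A_L\X$.
\item[(b)] For the semigroup generated by any matrix $T$, almost every $A$ with $m>2k+c$ is rigid for $\X$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:one}. Part (b) strictly improves \eqref{eq:old}: take for $T$ a generator of the cyclic group, or an irrational rotation if the group is the circle. The next example shows that no further improvement is possible for shifts, rotations or reflection.

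\begin{example}[Failure at $m=2k+c$]\label{ex:cyclic}
Let $T$ be orthogonal, of finite order and of multiplicity $c$, with fixed space $V_0$ of dimension $c$. Let $V_1$ be a direct sum of $k$ invariant planes on which $T$ acts by nontrivial rotations, and let $b\notin V_0\oplus V_1$. Let $R:V_1\to V_1$ reflect each plane in a line. Then $T^tR$ also reflects each plane, so $T^tR-I$ has rank $k$. Hence
\[
\X=\big\{T^s\big((T^tR-I)u-b\big):\ s,t\ge0,\ u\in V_1,\ \|u\|\le1\big\}
\]
is compact, invariant and $k$-dimensional. It is disjoint from $V_0\oplus V_1$.

If $m\le2k+c$, some $A_0$ maps $V_0\oplus V_1$ onto $\R^m$ and has $A_0b=0$. For every $A$ near $A_0$ we can solve $A(u+f+b)=0$ with $u\in V_1$, $\|u\|\le1$ and $f\in V_0$. The point $v=Ru+f$ is not in $\X$, and
\[
T^tv-\big((T^tR-I)u-b\big)=u+f+b\in\ker A .
\]
Adding the orbit of $v$ to $\X$ thus leaves $A\X$ unchanged. Identification fails on an open set of operators.
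\end{example}

\subsection{Signals without a Bandlimit}
\citet{tcd} handle continuous signals by assuming a finite bandwidth. Relations make this unnecessary, because finitely many samples of any orbit form a sliding window. In the absence of Lebesgue measure, we use genericity in the sense of Baire.

\begin{corollary}\label{cor:hilbert}
Let $T$ be a bounded operator on a real Hilbert space $\mathcal H$, and let $B:\mathcal H\to\R^c$ be bounded with $\bigcap_{t\ge0}\ker BT^t=0$. Let $\X\subset\mathcal H$ be compact and $T$-invariant, with upper box-counting dimension at most $k$. If $m>2k+c+1$, then a dense $G_\delta$ set of bounded operators $A:\mathcal H\to\R^m$ identify $\X$.
\end{corollary}
\begin{proof}
Put $P_Nv=(BT^tv)_{t<N}$. Let $\mathcal B_N$ be the set of $A$ for which there are $v\in\mathcal H$ and $x_t\in\X$ with
\[
\|v\|\le N,\qquad \|P_N(v-x_0)\|\ge1/N,\qquad AT^tv=Ax_t\quad(t\ge0).
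\]
Every operator that is not rigid lies in some $\mathcal B_N$. Each $\mathcal B_N$ is norm closed: along a subsequence, the witnesses $v$ converge weakly and every $x_t$ converges in norm.

The operators $\tilde AP_M$ with $M\ge N$ and $\tilde A\in\R^{m\times cM}$ are dense, by the assumption on $B$. The sequence $P_MT^tv$ is a trajectory of the sliding window relation with $c$ channels. For that relation $\nu\equiv c$, so \eqref{eq:c} equals $c+1$. Theorem~\ref{thm:one}, applied to $P_M\X$, gives $\tilde AP_M\notin\mathcal B_N$ for almost every $\tilde A$. So $\mathcal B_N$ is nowhere dense, and Baire's theorem applies.
\end{proof}

\section{Learning with Several Transformations}
A family can have a much smaller multiplicity than any of its members. For instance, the zero-padded shifts of a square image to the right and downwards generate a semigroup with $c=1$, while each element has multiplicity at least $\sqrt n$.

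\subsection{The Same Bound for Any Semigroup?}
One might expect $m>2k+c$ to remain sufficient. It does not, even if the generators commute.

\begin{example}[Each generator can cost $k$ measurements]\label{ex:chains}
Take a basis made of $e_1,\dots,e_c$ and $u_{i,j}$, for $1\le i\le d$ and $1\le j\le2k+1$, and put $u_{i,0}=e_1$. Let $T_iu_{i,j}=u_{i,j-1}$ for $j\geq1$, and let $T_i$ annihilate the other basis vectors. These maps are nilpotent and commute. Their common kernel $U=\spn(e_1,\dots,e_c)$ meets every nonzero invariant subspace nontrivially, so the multiplicity is $c$. Put
\[
P=U+\spn\{u_{i,j}:j\le k\},\qquad Q=\spn\{u_{1,j}:k<j\le2k\},\qquad b=u_{1,2k+1}.
\]
Let $\X$ be the union of the invariant subspaces $T_iP$ and of the finitely many images of $b+Q$ under the semigroup. It is closed, invariant and $k$-dimensional. Since $\dim P=dk+c>k$, there is a point $v^0\in P\setminus\X$.

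Suppose that $L(m-k)\le dk+c$. We can then choose $A_1,\dots,A_L$ so that
\[
(v,q_1,\dots,q_L)\mapsto\big(A_l(v-q_l)\big)_{l\le L}
\]
maps $P\times Q^L$ onto $\R^{Lm}$: use $Q$ for up to $k$ rows of each $A_l$, and distinct coordinates of $P$ for all the remaining rows. As $b\notin P\oplus Q$, we can also require $A_lb=A_lv^0$. For all nearby operators, the equations $A_lv=A_l(b+q_l)$ have a solution with $v$ near $v^0$, and so with $v\notin\X$. The set $\X\cup\{v\}$ is invariant and has the same measurement sets as $\X$.
\end{example}

With $d=1$, this shows that Theorem~\ref{thm:one} is exact for every $L$. With $L=1$, it shows that $d$ commuting maps can require $m>(d+1)k+c$.

\subsection{Bounds for Commuting Maps}
Example~\ref{ex:chains} is the worst case, at least when $k$ is large.

\begin{theorem}\label{thm:comm}
Let $\Sg$ be generated by $d$ commuting matrices and have multiplicity $c$, and let $\X$ satisfy \textup{\textbf{A1}}. Almost every $A\in\R^{m\times n}$ is rigid for $\X$ if
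\[
m>\max\big\{(d+1)k+c,\ (d+\tfrac12)k+d+d!\,c\big\}.
\]
In particular, if $k\ge2d+2\,d!\,c$, almost every $A$ with $m>(d+1)k+c$ identifies an invariant $\X$.
\end{theorem}

The proof is in Appendix~\ref{app:comm}. The difficulty absent from Theorem~\ref{thm:one} is that residuals of rank $r$ satisfy many linear relations, whose coefficients can outnumber the $mr$ constraints imposed by $A$. We show that $d$ suitable combinations of the relations are almost as informative as all of them.

\subsection{Bounds for Invertible Maps}
Example~\ref{ex:chains} exploits the large kernels of the generators. For invertible maps the coefficient of $k$ returns to $2$. Recall that a subset of a set of matrices is \emph{Zariski dense} if every polynomial vanishing on the subset vanishes on the whole set.

\begin{theorem}\label{thm:lie}
For each $d\ge1$ there is a constant $C_d$ with the following property. Let $g\mapsto T_g$ be a continuous representation on $\R^n$, of multiplicity $c$, of a connected Lie group $\G$ of dimension $d$. Let $\Sg$ contain a Zariski dense subset of $\{T_g\}_{g\in\G}$, and let $\X$ satisfy \textup{\textbf{A1}}. Almost every $A\in\R^{m\times n}$ is rigid for $\X$ if
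\[
m>2k+C_d\big(k^{1-1/d}c^{1/d}+c\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lie}. The density hypothesis holds if $\Sg$ contains $T_g$ for all $g$ in some nonempty open set. For an arbitrary infinite semigroup of invertible matrices, one can take for $\G$ the identity component of its Zariski closure in $GL_n(\R)$. The term $c$ is needed by Proposition~\ref{prop:nec}. The other term is needed too.

\begin{example}[Translations of polynomials]\label{ex:poly}
Let $d\ge2$, and let $\G=\R^d$ act by translation on $c$-tuples of polynomials of degree at most $D$. The multiplicity is $c$: evaluation at $0$ is an admissible $B$, and any admissible $B$ is one-to-one on the constants. Put $Rf(y)=(-1)^Df(-y)$, and let $V$ be the range of $R-I$. The cone $\X=\bigcup_gT_gV$ is invariant and satisfies \textbf{A1} with $k=\dim V+d$. For every $w$,
\[
T_gRw-w=T_{g/2}(R-I)T_{-g/2}\,w\in\X .
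\]
So if $w\in\ker A$ and $Rw\notin\X$, the orbit of $Rw$ can be added to $\X$ without changing $A\X$. If $k<n$, the cone $R\X$ is a null set. A random unit vector in the nullspace of a Gaussian matrix is uniform on the sphere, so identification then fails for almost every $A$ with $m<n$.

It remains to compare $n$ with $k$. Let $h_j=\binom{j+d-1}{d-1}$ and $s_D=\sum_{j=0}^D(-1)^{D-j}h_j$, so that $n-2\dim V=cs_D$. We have $s_D+s_{D-1}=h_D$. Also $s_D\ge s_{D-1}$, because the increments $h_j-h_{j-1}$ are nonnegative and nondecreasing. Thus $n\ge2k-2d+ch_D/2$. Since $h_D\ge(D+1)^{d-1}/(d-1)!$ and $n\le c(D+1)^d$, for all large $D$ we have $k<n$ and
\[
n-1\ \ge\ 2k+\frac{k^{1-1/d}c^{1/d}}{3\,(d-1)!}.
\]
\end{example}

\subsection{Consequences for Common Transformations}
\paragraph{Cyclic Shifts and Rotations} The optimal conditions are $m>2k+1$ for shifts, and $m>2k+n_1$ for rotations of a polar grid with $n_1$ radii. For translations of $L_2(\R/\mathbb Z)$, Corollary~\ref{cor:hilbert} gives $m>2k+2$ with no bandlimit. Here $T$ is an irrational shift, and $B$ is the inner product with a function that has no zero Fourier coefficient.

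\paragraph{Non-Periodic Shifts} For sliding windows, $m>2k+2$ suffices. With $L>k+2$ operators, $m\geq k+1$ suffices, whatever the window length.

\paragraph{Scale} A three-tap blur of a 1D signal is a tridiagonal matrix with nonzero off-diagonal entries, so $c=1$. A model closed under this blur is identified with $m>2k+1$, whether or not the blur is invertible.

\paragraph{Images} Horizontal and vertical three-tap blurs commute and have joint multiplicity $1$. So do zero-padded shifts to the right and downwards. In both cases $m>3k+1$ suffices for $k\ge8$.

\section{Conclusions and Future Work}
Learning from incomplete measurements does not require a group. One linear map or relation gives the same worst-case threshold $2k+c$ as a cyclic group, while several transformations give the thresholds in Table~\ref{tab}. We have not determined the exact threshold for commuting maps when $k<2d+2\,d!\,c$, or the best constant $C_d$. We also do not know whether $m>(d+1)k+c$ suffices for $d$ arbitrary non-commuting matrices.

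\appendix
\section{Proof Preliminaries}
The three proofs follow one plan. A failure of rigidity produces $r\ge1$ independent vectors in $\ker A$. We place these vectors in a set that does not depend on $A$ and has dimension less than $mr$. We then apply the following lemma for each $r\le n$.

\begin{lemma}[{\citealp[Lemmas 4.5 and 4.6]{sauer}}]\label{lem:avoid}
Let $\mathcal W$ be a set of $L$-tuples of real $n\times r$ matrices of rank $r$, with $\Dim\mathcal W\le a<Lmr$. For almost every $A_1,\dots,A_L\in\R^{m\times n}$, no $(W_1,\dots,W_L)\in\mathcal W$ has $A_lW_l=0$ for all $l$.
\end{lemma}

This is the cited result applied to each bounded piece of $\mathcal W$, since the linear map $(A_l)_l\mapsto(A_lW_l)_l$ has rank $Lmr$.

\begin{lemma}\label{lem:solve}
Let a matrix $M(\theta)$ and a vector $b(\theta)$ depend polynomially on $\theta\in\Theta$. If $\Dim\Theta\le a$ and $\dim\ker M(\theta)\le e$ on $\Theta$, then $\Dim\{(\theta,u):\theta\in\Theta,\ M(\theta)u=b(\theta)\}\le a+e$.
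\end{lemma}
\begin{proof}
Split $\Theta$ according to the rank of $M(\theta)$ and a nonzero minor of that size. By Cramer's rule, $u$ is a function of $\theta$ and of at most $e$ free coordinates of $u$. This function is smooth on the open set where the minor is nonzero.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
\begin{proof}
Take a trajectory $(v_t)$ and points $x^l_t\in\X$. Put $w_t^l=v_t-x_t^l$ and suppose that $w_0^l\ne0$ for every $l$. Let $r$ be the least integer such that $w_0^{l_*},\dots,w_r^{l_*}$ are dependent for some $l_*$. Then $1\le r\le n$, and every $W_l=[w_0^l,\dots,w_{r-1}^l]$ has rank $r$. For some real monic polynomial $p(z)=\sum_tp_tz^t$ of degree $r$,
\begin{equation}\label{eq:system}
Ev_{t+1}-Fv_t=0\quad(0\le t<r),\qquad\sum_{t=0}^rp_tv_t=\sum_{t=0}^rp_tx_t^{l_*}.
\end{equation}

We bound the kernel of this linear system in $(v_0,\dots,v_r)$. A homogeneous solution is determined by $U=[u_0,\dots,u_{r-1}]$. It satisfies $FU=EUC$, where $C$ is the companion matrix of $p$. Write $C=QC'Q^{-1}$ with $C'$ upper triangular, having the roots $\lambda_1,\dots,\lambda_r$ of $p$ on its diagonal. The columns $u_j'$ of $UQ$ obey
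\[
(F-\lambda_jE)u'_j=E\sum_{i<j}C'_{ij}u'_i .
\]
Solving for one column at a time shows that the kernel has dimension at most $\sum_j\nu(\lambda_j)$.

The set $\Sigma$ on which $\nu$ exceeds its minimum is finite and closed under conjugation. By \eqref{eq:c}, $\nu\le c$ on $\Sigma$ and $\nu\le c-1$ elsewhere. Factor $p=p'p''$ into real monic polynomials, where $p'$ collects the roots in $\Sigma$, and let $e=\deg p''$. There are finitely many choices of $l_*$ and $p'$. For each choice, \eqref{eq:system} has a kernel of dimension at most $rc-e$.

We take as parameters the $e$ coefficients of $p''$ and the $Lr+1$ points $x^l_t$ ($t<r$) and $x_r^{l_*}$. By Lemma~\ref{lem:solve}, all the tuples $(W_1,\dots,W_L)$ lie in a set with
\[
\Dim\le(Lr+1)k+rc\le r(Lk+k+c)<Lmr .
\]
Lemma~\ref{lem:avoid} now proves the main assertion.

For (a), let $\X'$ be invariant with the same measurement sets. Each $v_0\in\X'$ starts a trajectory in $\X'$, so the main assertion gives $\X'\subseteq\X$. Each $v_0\in\X$ starts a trajectory in $\X$, and we may choose the matching points $x_t^l$ in $\X'\subseteq\X$. Hence $v_0\in\X'$. For (b), apply the main assertion to $\bigcup_tT^t\X$ with $L=1$ and $v_t=T^tv$.
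\end{proof}

\section{Proofs for Commuting Maps}\label{app:comm}
Order $\N^d$ by total degree $|\alpha|$ and then lexicographically, and write $\prec$ for this order. A \emph{staircase} is a finite nonempty set $\Lambda\subset\N^d$ closed under decreasing coordinates. Its \emph{corners} are the coordinatewise minimal points outside it. They form a set $\Gamma$.

\begin{lemma}\label{lem:corners}
A staircase of size $r$ satisfies $r+|\Gamma|\le dr+1$. If $r\ge r_0:=2(2d)^{d-1}$, then $|\Gamma|\le r$.
\end{lemma}
\begin{proof}
Each nonzero point of $\Lambda\cup\Gamma$ is a point of $\Lambda$ plus a unit vector, which gives the first bound. No two corners lie on a line parallel to an axis. A corner with $\gamma_i\ge2d$ has at least $2d$ points of $\Lambda$ on its line in direction $i$. So there are at most $r/(2d)$ such corners for each $i$. The remaining corners lie in $\{0,\dots,2d-1\}^d$, and there are at most $(2d)^{d-1}$ of them.
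\end{proof}

The next lemma is used again in Appendix~\ref{app:lie}, so we allow some non-commutativity. Let $Y_1,\dots,Y_d$ be real matrices whose commutators lie in their linear span. Let $c$ be their multiplicity, attained by $B$, and write $Y^\alpha=Y_1^{\alpha_1}\cdots Y_d^{\alpha_d}$. Reordering a product of $j$ of the $Y_i$ changes it by a combination of the $Y^\alpha$ with $|\alpha|<j$. The $Y^\alpha$ therefore span an algebra, and $\bigcap_\alpha\ker BY^\alpha$ is an invariant subspace of $\ker B$. Thus
\begin{equation}\label{eq:jet}
v\mapsto(BY^\alpha v)_{\alpha\in\N^d}\quad\text{is one-to-one on }\C^n .
\end{equation}

\begin{lemma}\label{lem:lech}
Let $\Lambda$ be a staircase of size $r$. For each corner $\gamma$, let $P_\gamma$ be $Y^\gamma$ plus a complex combination of the $Y^\alpha$ with $\alpha\prec\gamma$. Then some $d$ linear combinations of the $P_\gamma$ have a common kernel of dimension at most $d!\,rc$.
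\end{lemma}
\begin{proof}
The ideal $\mathfrak a=(z^\gamma:\gamma\in\Gamma)$ has codimension $r$ in $\C[[z_1,\dots,z_d]]$. We use three classical facts about its Hilbert--Samuel multiplicity $e(\mathfrak a)$. First, for generic $\beta$, the $d$ elements $h_i=\sum_\gamma\beta_{i\gamma}z^\gamma$ form a system of parameters that generates an ideal of multiplicity $e(\mathfrak a)$ \citep[Theorems 14.13 and 14.14]{matsumura}. Second, the ring is Cohen--Macaulay, so this multiplicity equals the codimension of $(h_1,\dots,h_d)$ \citep[Theorem 17.11]{matsumura}. Third, $e(\mathfrak a)\le d!\,r$ \citep{lech}. Fix such a $\beta$.

A polynomial $f$ with $h_i(\partial)f=0$ for all $i$ is determined by the functional $\phi\mapsto(\phi(\partial)f)(0)$, which vanishes on $(h_1,\dots,h_d)$. Hence
\begin{equation}\label{eq:lech}
\dim\{f\in\C[y_1,\dots,y_d]^c:\ h_i(\partial)f=0\text{ for all }i\}\le d!\,rc .
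\end{equation}

We transfer this bound to the $P_\gamma$ by a degeneration. For $v\ne0$, let $\mu(v)$ be the $\prec$-least $\alpha$ with $BY^\alpha v\ne0$. By \eqref{eq:jet} and Gaussian elimination, $\C^n$ has a basis $v_1,\dots,v_n$ such that, with $\mu_j=\mu(v_j)$, the terms $f_j=(BY^{\mu_j}v_j)\,y^{\mu_j}/\mu_j!$ are independent. Consider the exponents $\alpha$ with $|\alpha|\le\max_j|\mu_j|$. Choose a linear form $\omega$ that orders the finitely many points $\mu_j$ and $\alpha+\gamma$ strictly as $\prec$ does. For $\tau>0$ put
\[
Q_i(\tau)=\sum_\gamma\beta_{i\gamma}\tau^{\omega(\gamma)}P_\gamma .
\]
Let $M(\tau)$ be the matrix with entry $\tau^{\omega(\alpha)-\omega(\mu_j)}BY^\alpha Q_i(\tau)v_j$ in block row $(i,\alpha)$ and column $j$.

The matrix $Y^\alpha P_\gamma$ equals $Y^{\alpha+\gamma}$ plus $\prec$-earlier terms. So $BY^\alpha P_\gamma v_j$ vanishes if $\alpha+\gamma\prec\mu_j$, and equals $BY^{\mu_j}v_j$ if $\alpha+\gamma=\mu_j$. In the remaining case it enters $M(\tau)$ with a positive power of $\tau$. As $\tau\to0$, the entries of $M(\tau)$ therefore tend to $(\partial^\alpha h_i(\partial)f_j)(0)$. By \eqref{eq:lech}, the limit matrix has nullity at most $d!\,rc$, and so does $M(\tau)$ for small $\tau$. The common kernel of the $Q_i(\tau)$ embeds in the kernel of $M(\tau)$.
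\end{proof}

Call a tuple $(S_j,w_j)_{j\le N}$ of matrices and vectors \emph{$r$-tight} if $w_1,\dots,w_r$ is a basis of $\spn(w_1,\dots,w_N)$ and the space
\begin{equation}\label{eq:relations}
\Big\{\sum_ja_jS_j:\ a\in\C^N,\ \sum_ja_jw_j=0\Big\}
\end{equation}
contains $d$ matrices whose common kernel has dimension at most $d!\,rc$.

\begin{lemma}\label{lem:count}
Let $\D$ be a countable set of real matrices and let $\Dim\tilde\X\le k$. Consider all $r$-tight tuples of length $N$ with $S_j\in\D$ and $w_j=S_jv-x_j$, where $v\in\R^n$ and $x_j\in\tilde\X$. Their matrices $[w_1,\dots,w_r]$ form a set with $\Dim\le Nk+dr+d!\,rc$.
\end{lemma}
\begin{proof}
A vector $a$ in \eqref{eq:relations} is a linear function, with real coefficients, of its last $N-r$ entries, and these are free. The bound on the common kernel says that some minor is nonzero. This minor is a polynomial in the free entries of the $d$ vectors $a^1,\dots,a^d$, so we may take those entries rational. Fix them and the $S_j$, which is a countable choice. Then $v$ solves
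\[
\sum_ja^i_j(S_jv-x_j)=0\qquad(i\le d).
\]
The parameters are the $N$ points $x_j$ and the remaining $dr$ real coefficients. Apply Lemma~\ref{lem:solve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Let $T_1,\dots,T_d$ be the generators, and let $\tilde\X=\bigcup_\alpha T^\alpha\X$. Consider vectors $w_\alpha=T^\alpha v-x_\alpha$ with $x_\alpha\in\tilde\X$ and $w_0\ne0$. Run through $\N^d$ in the order $\prec$. Add $\alpha$ to $\Lambda$ if all points coordinatewise below it are already in $\Lambda$ and $w_\alpha$ is independent of the vectors chosen so far. This gives a staircase of some size $r\le n$, and $W=[w_\alpha]_{\alpha\in\Lambda}$ has rank $r$. Each corner was rejected because of a dependence, so
\[
w_\gamma=\sum_{\alpha\in\Lambda,\ \alpha\prec\gamma}a_{\gamma\alpha}w_\alpha .
\]

Suppose that $r\ge2$. Apply Lemma~\ref{lem:lech} with $Y_i=T_i$ and $P_\gamma=T^\gamma-\sum_\alpha a_{\gamma\alpha}T^\alpha$. It shows that $(T^\alpha,w_\alpha)_{\alpha\in\Lambda\cup\Gamma}$, with $\Lambda$ listed first, is $r$-tight. Its length is at most $dr+1\le(d+\frac12)r$. By Lemma~\ref{lem:count}, $W$ lies in a set with
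\[
\Dim\le r\big((d+\tfrac12)k+d+d!\,c\big)<mr .
\]

Suppose that $r=1$. Then $T_iv-x_i=a_i(v-x_0)$ for $i\le d$, with $a\in\R^d$ and $d+1$ points $x_0,\dots,x_d\in\tilde\X$. Triangularize the $T_i$ simultaneously over $\C$, and consider the $n$ tuples of corresponding diagonal entries. If $a$ is one of them, there are finitely many choices of $a$. The kernel of the system in $v$ is then a joint eigenspace. It has dimension at most $c$, because $B$ is one-to-one on it.

Otherwise $\sum_i\beta_i(T_i-a_iI)$ is invertible for some $\beta\in\mathbb Q^d$. The corresponding combination of the equations determines $v$ from the $x_i$ and the single number $\sum_i\beta_ia_i$. In both cases Lemma~\ref{lem:solve} places $w_0$ in a set with $\Dim\le(d+1)k+c<m$. Lemma~\ref{lem:avoid} completes the proof.
\end{proof}

\section{Proofs for Invertible Maps}\label{app:lie}
The residuals may depend on the transformation in an arbitrary way. The first lemma lets us treat them as analytic. Zariski closures are taken over $\C$.

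\begin{lemma}\label{lem:branch}
Let $\D$ be Zariski dense in $\{T_g\}_{g\in\G}$, and let $(w_T)_{T\in\D}$ be any vectors in $\R^n$. There are a subset $\D'\subseteq\D$, a coordinate ball $O\subset\G$ and a real-analytic map $\tilde w:O\to\C^n$ such that
\[
\{(T,w_T):T\in\D'\}\qquad\text{and}\qquad\{(T_g,\tilde w(g)):g\in O\}
\]
have the same Zariski closure $\Z$, and $\Z$ is irreducible.
\end{lemma}
\begin{proof}
The map $g\mapsto T_g$ is analytic and $\G$ is connected, so the closure $\bar\G$ of its image is irreducible. Split the closure of all the pairs $(T,w_T)$ into its finitely many irreducible components. Each component is the closure of the pairs it contains. For one component $\Z$, the corresponding set $\D'$ is dense in $\bar\G$. The function field $\C(\Z)$ is then an extension of $\C(\bar\G)$, generated by the $n$ coordinates of $w$.

Let $\mathcal M(O)$ be the fraction field of the complex-valued analytic functions on a ball $O$. Substituting $T_g$ embeds $\C(\bar\G)$ in $\mathcal M(O)$. We extend this embedding one generator at a time. A transcendental generator can be sent to a transcendental element, because $\mathcal M(O)$ has infinite transcendence degree over $\C$. For an algebraic generator, shrink $O$ so that its minimal polynomial has analytic coefficients and nowhere zero discriminant. The implicit function theorem gives an analytic root on a smaller ball.

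Let $\tilde w$ be the image of $w$, and shrink $O$ to avoid the zeros of the denominators. Since field embeddings are one-to-one, a polynomial vanishes on $\Z$ exactly when it vanishes at $(T_g,\tilde w(g))$ for all $g\in O$.
\end{proof}

When the residuals have small rank we will use many relations, whose kernels overlap little.

\begin{lemma}\label{lem:directions}
Let $r,J\ge1$ and $K=(d-1)r^{d+1}$. Consider the tuples $(S_{jt})_{1\le j\le J,\,0\le t\le r}$ of complex matrices such that, for all subspaces $V\subseteq\C^n$ and all nonzero $a_1,\dots,a_J\in\C^{r+1}$,
\begin{equation}\label{eq:spread}
\sum_{j=1}^J\dim\Big(V\cap\ker\sum_ta_{jt}S_{jt}\Big)\le K\dim V+rcJ^d .
\end{equation}
These tuples form a Zariski open set, which contains a tuple of matrices $T_g$.
\end{lemma}
\begin{proof}
For each value of $\dim V$, the failure of \eqref{eq:spread} is a closed condition on $(S,V,a)$. The variables $V$ and $a_j$ range over a Grassmannian and projective spaces, so the projection to $S$ is closed. This proves openness.

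Let $Y_1,\dots,Y_d$ represent a basis of the Lie algebra. They have the same invariant subspaces as $\G$, so their multiplicity is $c$. For integers $j\ge1$ put $\xi_j=(1,j,\dots,j^{d-1})$ and $Z_j=\sum_i\xi_{ji}Y_i$. Any $d$ of the $\xi_j$ are independent. It suffices to prove \eqref{eq:spread} for $S_{jt}=Z_j^t$. Indeed, it then holds for $\epsilon^{-t}(e^{\epsilon Z_j}-I)^t$ with $\epsilon$ small, by openness. An invertible change of the $a_j$ gives it for $e^{t\epsilon Z_j}$.

For $v\ne0$, let $\low(v)$ be the nonzero homogeneous part of least degree in $\sum_\alpha(BY^\alpha v)y^\alpha/\alpha!$. By \eqref{eq:jet}, the graded space $H=\spn\low(V\setminus\{0\})\subset\C[y]^c$ has dimension $\dim V$, and likewise for subspaces of $V$. Let $\nabla_j$ be the derivative in direction $\xi_j$. Suppose that $p(Z_j)v=0$, where $p\neq0$ has degree $s\le r$, and let $\low(v)$ have degree $D$. The equations $BY^\alpha p(Z_j)v=0$ with $|\alpha|=D-s$ say that $\nabla_j^s\low(v)=0$. This also holds trivially if $D<s$. So the $j$th term of \eqref{eq:spread} is at most $\dim(H\cap\ker\nabla_j^r)$.

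Put $H'=\sum_{|\alpha|<r}\partial^\alpha H$, a graded space of dimension at most $r^d\dim V$. For $0\le i<r$, the map $\nabla_j^i$ sends $H\cap\ker\nabla_j^{i+1}$ into $H'\cap\ker\nabla_j$, with kernel $H\cap\ker\nabla_j^i$. Hence $\dim(H\cap\ker\nabla_j^r)\le r\dim(H'\cap\ker\nabla_j)$. It remains to show that
\begin{equation}\label{eq:graded}
\sum_{j=1}^J\dim(H'\cap\ker\nabla_j)\le(d-1)\dim H'+cJ^d .
\end{equation}

Degrees below $J$ contribute at most $cJ^{d-1}$ for each $j$. Fix a degree $D\ge J$, and use indices $j\in\{1,\dots,D+d-1\}$. For each set $\sigma$ of $d-1$ indices, let $\ell_\sigma$ be a linear form with $\ell_\sigma(\xi_j)=0$ exactly for $j\in\sigma$. The operator $\prod_{j\notin\sigma}\nabla_j$ annihilates $\ell_{\sigma'}^D$ if and only if $\sigma'\ne\sigma$. The $\binom{D+d-1}{d-1}$ powers $\ell_\sigma^D$ are therefore a basis of the forms of degree $D$, and an element of $\ker\nabla_j$ involves only those with $j\in\sigma$.

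Use this basis in each of the $c$ components, and put the degree-$D$ part of $H'$ in echelon form. Each pivot of its intersection with $\ker\nabla_j$ is one of its own pivots, and has $j\in\sigma$. So each pivot is counted for at most $d-1$ values of $j$. Summing over $D$ proves \eqref{eq:graded}.
\end{proof}

We also need Theorem 1 of \citet{maldague}. Let $\pi_1,\dots,\pi_J$ be nonzero linear maps on $\R^N$, regarded as maps onto their ranges, and let $0<\theta\le1$. Suppose that
\begin{equation}\label{eq:BLcond}
\dim V\le\theta\sum_j\dim\pi_jV+b\qquad\text{for all subspaces }V\subseteq\R^N .
\end{equation}
The theorem gives a constant $C$ such that $\int_{[-\rho,\rho]^N}\prod_j(f_j\circ\pi_j)^\theta\le C\rho^b\prod_j(\int f_j)^\theta$, for all $\rho\ge1$ and all $f_j\ge0$ that are constant on unit lattice cubes.

Let $\mathcal N(\cdot,\epsilon)$ denote covering numbers. Take for $f_j$ the indicator of the cubes that meet the image under $\pi_j$ of the unit neighbourhood of $\Omega/\epsilon$. This gives a constant $C(\pi)$ such that
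\begin{equation}\label{eq:BL}
\mathcal N(\Omega,\epsilon)\le C(\pi)\,(\rho/\epsilon)^b\prod_j\mathcal N(\pi_j\Omega,\epsilon)^\theta
\end{equation}
whenever $\epsilon\le\rho$ and $\Omega$ lies in the ball of radius $\rho$ about the origin.

\begin{proof}[Proof of Theorem~\ref{thm:lie}]
Choose a countable set $\D\subseteq\Sg\cap\{T_g\}_{g\in\G}$ that contains $I$ and is Zariski dense in $\{T_g\}_{g\in\G}$. This is possible because the polynomials of bounded degree form a finite-dimensional space. Put $\tilde\X=\bigcup_{T\in\D}T\X$.

Let $v$ and $x_T$ satisfy the premise of \eqref{eq:rigid}, so that $w_T=Tv-x_T\in\ker A$. Since $m>2k$, almost every $A$ is one-to-one on $\bigcup_{T\in\D}T^{-1}\tilde\X$. If $w_T=0$ for some $T\in\D$, then $v$ and $x_I$ both lie in this set, so $v=x_I$. We may therefore assume that $w_T\ne0$ for all $T\in\D$.

Apply Lemma~\ref{lem:branch}. The vectors $w_T$ with $T\in\D'$ and the values of $\tilde w$ have the same complex span, of some dimension $r\ge1$. Each power $\Z^N$ is irreducible, and the tuples of actual pairs $(T,w_T)$ with $T\in\D'$ are dense in it. So any finitely many nonempty Zariski open conditions on $\Z^N$ are met together by a tuple of actual pairs.

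\medskip\noindent\textbf{Large rank: $r\ge r_0$.}
Use analytic coordinates $t\in\R^d$ on $O$, and write $T(t)$ for $T_g$. Let $\Lambda$ be the set of $\alpha$ for which $\partial^\alpha\tilde w$ is not an $\mathcal M(O)$-linear combination of the $\prec$-earlier derivatives. Differentiating a dependence shows that $\Lambda$ is a staircase. It has size $r$, because the derivatives of $\tilde w$ at a point span the same space as its values. Move the origin to a point where the $\partial^\alpha\tilde w$ with $\alpha\in\Lambda$ are independent. For each corner,
\[
\partial^\gamma\tilde w(0)=\sum_{\alpha\in\Lambda}a_{\gamma\alpha}\partial^\alpha\tilde w(0),\qquad a_{\gamma\alpha}=0\ \text{ unless }\alpha\prec\gamma .
\]
We have $\partial_iT(t)=Y_i(t)T(t)$, where the $Y_i(t)$ represent a basis of the Lie algebra. Put $Y_i=Y_i(0)$. By induction, $\partial^\alpha T(0)\,T(0)^{-1}$ is $Y^\alpha$ plus terms of lower degree. Hence
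\[
\partial^\gamma T(0)-\sum_\alpha a_{\gamma\alpha}\partial^\alpha T(0)=P_\gamma T(0),
\]
with $P_\gamma$ as in Lemma~\ref{lem:lech}.

Now sample $(T,\tilde w)$ at the points $\epsilon\alpha$ with $\alpha\in\Lambda\cup\Gamma$. There are $N\le2r$ of them, by Lemma~\ref{lem:corners}. The forward difference quotient $\Delta_\epsilon^\alpha$ at $0$ uses only the points $\epsilon\beta$ with $\beta\le\alpha$ coordinatewise, and it tends to $\partial^\alpha$. For small $\epsilon$, the samples of $\tilde w$ on $\epsilon\Lambda$ are therefore a basis, and $\Delta^\gamma_\epsilon\tilde w=\sum_{\alpha\in\Lambda}a^\epsilon_{\gamma\alpha}\Delta_\epsilon^\alpha\tilde w$ with $a^\epsilon\to a$. The matrices $\Delta^\gamma_\epsilon T-\sum_\alpha a^\epsilon_{\gamma\alpha}\Delta^\alpha_\epsilon T$ lie in the space \eqref{eq:relations} of the sampled tuple, and they tend to $P_\gamma T(0)$. By Lemma~\ref{lem:lech} and semicontinuity of rank, the sampled tuple is $r$-tight for small $\epsilon$.

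Tightness is a Zariski open condition on $\Z^N$. Indeed, all the vectors lie in one $r$-dimensional space, and once the last $N-r$ entries of the $d$ relations are fixed, the condition is the nonvanishing of minors. So some tuple of actual pairs is $r$-tight. By Lemma~\ref{lem:count}, $\ker A$ contains the columns of a rank-$r$ matrix from a fixed set with
\begin{equation}\label{eq:large}
\Dim\le r\,(2k+d+d!\,c).
\end{equation}

\medskip\noindent\textbf{Small rank: $r<r_0$.}
Let $K$ be as in Lemma~\ref{lem:directions}. Put $J=1$ if $d=1$, and $J=2K+1+\lfloor(k/c)^{1/d}\rfloor$ otherwise. In both cases $J>2K$. Choose $S_{jt}\in\D'$ such that \eqref{eq:spread} holds and, for each $j$, the $r+1$ vectors $w_{S_{jt}}$ have rank $r$. These are nonempty open conditions. For the first, this follows from Lemma~\ref{lem:directions} and the density of $\D'$ in $\bar\G$.

Let the columns of $W\in\R^{n\times r}$ be a basis of $\spn\{w_T:T\in\D'\}$, and write $w_{S_{jt}}=W\lambda_{jt}$. On $\R^n\times\R^{n\times r}$ define
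\[
\pi^\lambda_j(v',W')=\big(S_{jt}v'-W'\lambda_{jt}\big)_{0\le t\le r},\qquad\text{so that}\qquad\pi_j^\lambda(v,W)\in\tilde\X^{r+1}.
\]
Choose $a_j\ne0$ with $\sum_ta_{jt}\lambda_{jt}=0$. For each $j$ the $\lambda_{jt}$ span $\R^r$, so the projection $(v',W')\mapsto v'$ embeds $\ker\pi_j^\lambda$ in $\ker\sum_ta_{jt}S_{jt}$. Applying \eqref{eq:spread} to the complexified projection of a subspace $V$ gives
\[
\sum_j\dim\pi^\lambda_jV\ge(J-K)\dim V-rcJ^d .
\]
This is \eqref{eq:BLcond} with $\theta=1/(J-K)$ and $b=\theta rcJ^d$.

Fix the $S_{jt}$, which is a countable choice. Write $\tilde\X$ as an increasing union of bounded sets $\tilde\X_M$ of box-counting dimension at most $k$. Call $\lambda$ \emph{$M$-admissible} if $\|\lambda\|\le M$ and \eqref{eq:BL} holds for $\pi^\lambda$ with constant $M$. Let $\Omega_M$ be the set of $(v,W)$ of norm at most $M$ such that, for some $M$-admissible $\lambda$, we have $\pi_j^\lambda(v,W)\in\tilde\X_M^{r+1}$ for all $j$. Every pair $(v,W)$ constructed above lies in some $\Omega_M$.

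Cover the $M$-admissible $\lambda$ by $O(\epsilon^{-Jr(r+1)})$ balls of radius $\epsilon$ with admissible centres. Consider the part of $\Omega_M$ that belongs to the ball with centre $\lambda^0$. Each $\pi_j^{\lambda^0}$ maps it to within $O(\epsilon)$ of $\tilde\X_M^{r+1}$. Applying \eqref{eq:BL} to each part shows that $\Omega_M$ has box-counting dimension at most
\[
Jr(r+1)+\theta rcJ^d+\theta J(r+1)k .
\]
Since $r+1\le2r$ and $\theta J\le1+2K/J\le2$, the matrix $W$ lies in a fixed set with
\begin{equation}\label{eq:small}
\Dim\le r\Big(2k+\frac{4Kk}{J}+2cJ^{d-1}+J(r+1)\Big).
\end{equation}
Here $r$ and $K$ are bounded in terms of $d$. If $d=1$, then $K=0$ and $J=1$. If $d\ge2$, then $k/J\le k^{1-1/d}c^{1/d}$ and $J\le cJ^{d-1}=O_d(k^{1-1/d}c^{1/d}+c)$.

\medskip
For a suitable $C_d$, the bounds \eqref{eq:large} and \eqref{eq:small} are thus both less than $mr$. By Lemma~\ref{lem:avoid}, neither case occurs for almost every $A$.
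\end{proof}

\end{document}
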